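# Selection Consistency of Sparse Distance Correlation Ranking: A Short Proof Based on One Sample Mean

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The sparse distance correlation (SpaDC) method of Wang, Du, Zhang, and Shi (2022) ranks features through a family of convex programs. Its main guarantee concerns a fixed number of features and iid observations. Under a cone condition and finite moments of order $2v$, with $v$ even, some program in the family selects exactly the features that depend on the response, with probability $1-O(n^{1-v})$. This article gives a short, self-contained proof from a moment bound for one sample mean and an explicit formula for the optimizer. The proof improves the probability to $1-O(n^{-v})$ and allows every integer $v\ge1$. For standardized features, the same tools also prove the accompanying diversity result under its original conditions.

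**KEYWORDS**

Distance covariance; Feature ranking; Hilbert space embedding; Support recovery

## 1. Introduction

An engineer who traces a quality problem to its source may have many sensor features to inspect. Some are unrelated to quality, and others repeat the same information. Wang et al. (2022) designed SpaDC to put relevant, nonredundant features first. It gives the features nonnegative weights, subject to a budget, so as to maximize a weighted distance correlation with the response.

Their main theorem, Proposition 3 of that article, says that under a cone condition and a moment condition, some budget separates the dependent features from the independent ones with high probability. A proof faces two obstacles. The coefficients of the program are sums of dependent, unbounded terms. In addition, convergence of an optimizer does not show that its irrelevant coordinates are exactly zero.

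This article handles each obstacle with one observation. First, all the coefficients are continuous functions of a single average of iid vectors in a Hilbert space, so Markov's inequality controls them together. Second, on a fixed neighborhood of the population coefficients, the optimizer at a suitable budget can be written down and verified by completing a square. The proof of the main theorem uses no U-statistic theory, truncation, duality theorem, or analysis of the solution path. It takes no lemma from the original article, and it gains a factor of $n$ in the error bound.

Section 2 describes related work and the origins of the ideas used. Section 3 sets up the problem and states the two observations. Section 4 states and discusses the main theorem and the diversity result, and Section 5 concludes. All proofs appear in Supplementary materials A–D below. Parts A–C form the complete proof of the main theorem.

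## 2. Literature Review

Distance covariance was introduced by Székely, Rizzo, and Bakirov (2007). Li, Zhong, and Zhu (2012) used it for feature screening, and bounded its sampling error under exponential moment conditions by truncating several U-statistics. Lyons (2013, Propositions 3.5 and 3.7) expressed it through the norm of a covariance in a Hilbert space. Identity (5) below and its derivation are his, specialized to the real line; see also Sejdinovic et al. (2013) and Janson (2021). Studying empirical covariance operators through Hilbert-valued averages is familiar in kernel methods (Fukumizu, Bach, and Gretton 2007). Our moment bound is the classical counting argument behind the fourth-moment proof of the strong law of large numbers.

The SpaDC program has several relatives. Cortes, Mohri, and Rostamizadeh (2012) maximized centered kernel alignment. They used the Gram structure and nonnegativity of its coefficients, and reduced the problem to a quadratic program. The HSIC Lasso of Yamada et al. (2014) has the form of the penalized problem in Supplementary material D. Poignard and Yamada (2020) and Naylor et al. (2025) developed asymptotic theory for such penalized criteria. Solving on a proposed support and then checking strict inequalities off that support is the primal-dual witness method for the Lasso (Wainwright 2009), which we adapt.

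The closest work is Wang et al. (2022), to whom the method, the cone condition, and both guarantees are due. The only earlier proofs of these guarantees that I know of are in their Supplementary materials F and G. I have not had access to that supplement, so I cannot offer a line-by-line comparison, and some steps may coincide. The case for simplicity rests on the length and the few prerequisites of the complete argument below.

## 3. The SpaDC Procedure

Let $(X_1,\ldots,X_p,Y)$ have finite first moments, with $p$ fixed, and suppose that $n$ iid copies are observed. Inequalities between vectors are coordinatewise, and $\mathbf 1$ is a vector of ones of the appropriate length.

### 3.1. Distance Covariance

For a pair $(U,W)$ of integrable real variables and an independent copy $(U',W')$, define

$$
\delta_U=|U-U'|-\mathbb E\big[|U-U'|\,\big|\,U\big]-\mathbb E\big[|U-U'|\,\big|\,U'\big]+\mathbb E|U-U'|,
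$$

and define $\delta_W$ likewise. The squared distance covariance is $V^2(U,W)=\mathbb E[\delta_U\delta_W]$. The usual sample version $V_n^2$ is the same quantity computed under the empirical distribution. Put

$$
\mathbf F=[V^2(X_i,X_j)]_{p\times p},\qquad \mathbf d=[V^2(X_i,Y)]_{p\times1},
$$

and let $\hat{\mathbf F},\hat{\mathbf d}$ be their sample versions. Wang et al. (2022) call these $\mathbf F_n,\mathbf d_n$. They print the entries without the square, but their Equation (1) and their identity $V_{n,\boldsymbol\beta}^2=\mathbf d_n^\top\boldsymbol\beta$ identify them as the squared quantities.

The features may first be *standardized*, as in the original procedure. This means dividing $X_i$ by $V(X_i,X_i)$, assumed positive, in the population, and by $V_n(X_i,X_i)$ in the sample. Both matrices then have unit diagonal. A sample with a zero divisor is counted as a failure in all probability bounds. Propositions 1–3 hold with or without standardization.

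**Proposition 1.**

i. The matrices $\mathbf F$ and $\hat{\mathbf F}$ are positive semidefinite and have nonnegative entries. If $\mathbf u^\top\mathbf F\mathbf u=0$, then $\mathbf u^\top\mathbf d=0$. If $X_i$ is independent of $Y$, then $[\mathbf d]_i=0$.

ii. For each neighborhood $\mathcal N$ of $(\mathbf F,\mathbf d)$, the probability that $(\hat{\mathbf F},\hat{\mathbf d})\in\mathcal N$ tends to 1. It is $1-O(n^{-v})$ if $Y$ and all $X_i$ have finite moments of order $2v$, for an integer $v\ge1$.

See Supplementary material A for the proof.

### 3.2. The Optimization Problem

For a budget $c>0$, SpaDC solves

$$
\max_{\boldsymbol\beta}\ \hat{\mathbf d}^\top\boldsymbol\beta
\quad\text{subject to}\quad
\boldsymbol\beta^\top\hat{\mathbf F}\boldsymbol\beta\le1,\quad
\mathbf 1^\top\boldsymbol\beta\le c,\quad
\boldsymbol\beta\ge\mathbf 0. \tag{1}
$$

The selected set $\mathcal J(c)$ is the support of the solution. The guarantees ask only that a good budget exist, so we may construct the weights first and read off $c$ afterward.

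**Proposition 2.** Let $\hat{\boldsymbol\gamma}\ge\mathbf 0$ and $\mu\ge0$ satisfy $\lambda:=(\hat{\boldsymbol\gamma}^\top\hat{\mathbf F}\hat{\boldsymbol\gamma})^{1/2}>0$ and

$$
\hat{\mathbf s}:=\hat{\mathbf F}\hat{\boldsymbol\gamma}+\mu\mathbf 1-\hat{\mathbf d}\ge\mathbf 0,\qquad
\hat{\mathbf s}^\top\hat{\boldsymbol\gamma}=0. \tag{2}
$$

Then $\mathbf b=\hat{\boldsymbol\gamma}/\lambda$ solves Problem (1) at $c=\mathbf 1^\top\mathbf b$. Every solution $\boldsymbol\beta$ at this budget satisfies $\hat{\mathbf s}^\top\boldsymbol\beta=0$ and $\hat{\mathbf F}\boldsymbol\beta=\hat{\mathbf F}\mathbf b$.

The proof, in Supplementary material B, is a single identity.

## 4. Theoretical Properties and Discussion

### 4.1. Theoretical Properties

The next two propositions keep the numbers of their counterparts in Wang et al. (2022). The first is the main theorem. Partition $\mathbf F$, $\mathbf d$, and their sample versions after the first $m$ coordinates, where $1\le m\le p$, and let

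$$
\mathcal C=\{\mathbf F_{11}\boldsymbol\gamma_1+\mu\mathbf 1:\ \boldsymbol\gamma_1\ge\mathbf 0,\ \mu\ge0\}\subset\mathbb R^m .
$$

**Proposition 3 (selection consistency).** Suppose that $X_i$ is independent of $Y$ exactly when $i>m$, and that $\mathbf d_1$ lies in the interior of $\mathcal C$. Let $Y$ and all $X_i$ have finite moments of order $2v$, for an integer $v\ge1$. Then, with probability $1-O(n^{-v})$, there is a budget $c$ at which Problem (1) has a unique solution and

$$
\mathcal J(c)=\{1,\ldots,m\}.
$$

Supplementary material C contains the proof. The original statement, with $v$ even and probability $1-O(n^{1-v})$, follows at once.

The second result concerns diversity. For $m<p$, single out feature $m+1$ by writing

$$
\mathbf F=\begin{pmatrix}\mathbf F_{11}&\mathbf f_1&\mathbf F_{12}\\ \mathbf f_1^\top&f_*&\mathbf f_2^\top\\ \mathbf F_{12}^\top&\mathbf f_2&\mathbf F_{22}\end{pmatrix},\qquad
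\mathbf d=\begin{pmatrix}\mathbf d_1\\ d_*\\ \mathbf d_2\end{pmatrix}.
$$

**Proposition 4 (diversity).** Suppose that $\mathbf F$ has unit diagonal, as it does for standardized features.

i. If, with probability tending to 1, Problem (1) has a solution with support $\{1,\ldots,m\}$ for some $c>0$, then $\mathbf d_1\in\mathcal C$.

ii. Suppose that $\mathbf d_1=\mathbf F_{11}\boldsymbol\gamma_1+\mu\mathbf 1$ with $\boldsymbol\gamma_1\ge\mathbf 0$ and $\mu\ge0$, and that

$$
\mathbf f_1=\mathbf 0,\qquad d_*>\mu,\qquad \mathbf F_{12}^\top\boldsymbol\gamma_1+d_*\mathbf f_2>\mathbf d_2 .
$$

Then, with probability tending to 1, there is a budget at which every solution has $\beta_{m+1}>0$ and $\beta_{m+2}=\cdots=\beta_p=0$. Under the moment condition of Proposition 3, this probability is $1-O(n^{-v})$.

The proof is in Supplementary material D. Statement (i) shows that the cone condition of Proposition 3 is necessary, apart from boundary cases. Statement (ii) gives conditions under which a feature independent of each of the first $m$ is selected while all later features are excluded.

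### 4.2. Discussion

*The rate.* Written as a sum over observations, $V_n^2(X_i,Y)$ involves products of distances of size $|X_iY|$. The hypothesis guarantees only $v$ moments for these products. The tensors averaged in our proof have norm $|X_iY|^{1/2}$ and therefore have $2v$ moments. This is why Markov's inequality is enough.

*Degenerate data.* We do not assume that $\hat{\mathbf F}$ is positive definite or that the entries of $\hat{\mathbf d}$ are distinct. Thus Proposition 3 covers discrete features and duplicated irrelevant features.

*Scope.* As in the original results, the budget may depend on both the sample and the population. The propositions do not give a rule for tuning it, and they do not assert that the sets $\mathcal J(c)$ are nested.

## 5. Conclusions

Under the cone condition, exact selection by SpaDC at some budget follows from three open conditions on the coefficients, listed in (7) below. With $p$ fixed and $2v$ finite moments, a bound for one sample mean shows that these conditions fail with probability $O(n^{-v})$. Choosing the budget from the data alone and letting $p$ grow with $n$ are natural next questions.

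## Supplementary Materials

### A. Proof of Proposition 1

(i) For $u\in\mathbb R$, let $\phi(u)\in L^2(\mathbb R)$ be the function $t\mapsto 1\{t<u\}-1\{t<0\}$. Then $\|\phi(u)\|^2=|u|$ and

$$
|u-u'|=\|\phi(u)-\phi(u')\|^2=|u|+|u'|-2\langle\phi(u),\phi(u')\rangle. \tag{3}
$$

The centering in $\delta_U$ removes the terms of (3) that depend on only one argument, so

$$
\delta_U=-2\big\langle\phi(U)-\mathbb E\phi(U),\ \phi(U')-\mathbb E\phi(U)\big\rangle. \tag{4}
$$

This is square integrable, by the Cauchy–Schwarz inequality and the independence of $U$ and $U'$.

Write $(f\otimes g)(s,t)=f(s)g(t)$, so that $\langle f\otimes g,f'\otimes g'\rangle=\langle f,f'\rangle\langle g,g'\rangle$ in $L^2(\mathbb R^2)$. Multiply (4) by its analogue for $W$ and take expectations. Since $(U',W')$ is an independent copy of $(U,W)$,

$$
V^2(U,W)=4\,\big\|\mathbb E[\phi(U)\otimes\phi(W)]-\mathbb E\phi(U)\otimes\mathbb E\phi(W)\big\|^2. \tag{5}
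$$

Hence $V^2$ is nonnegative, and it vanishes under independence. With $\Delta=\sum_iu_i\delta_{X_i}$, the definitions give $\mathbf u^\top\mathbf F\mathbf u=\mathbb E\Delta^2$ and $\mathbf u^\top\mathbf d=\mathbb E[\Delta\delta_Y]$. These facts hold for every distribution with finite first moments, including empirical and rescaled ones. This proves (i).

(ii) Put $X_0=Y$, and collect all $\phi(X_i)$ and $\phi(X_i)\otimes\phi(X_j)$, $0\le i,j\le p$, into one vector $Z$ in the direct sum of their Hilbert spaces. Let $\bar Z$ be the mean of its $n$ observed values $Z_1,\ldots,Z_n$.

By (5), there is a single map $G$, continuous near $\mathbb EZ$, with $(\mathbf F,\mathbf d)=G(\mathbb EZ)$ and $(\hat{\mathbf F},\hat{\mathbf d})=G(\bar Z)$. This remains true under standardization, whose divisors are continuous and positive near $\mathbb EZ$. It therefore suffices to bound $\mathrm P(\|\bar Z-\mathbb EZ\|\ge\varepsilon)$ for a fixed $\varepsilon>0$.

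We have $\|Z\|^2=R+R^2$, where $R=\sum_{i=0}^p|X_i|$. Under the moment condition, the centered vectors $\xi_k=Z_k-\mathbb EZ$ thus satisfy $M:=\mathbb E\|\xi_1\|^{2v}<\infty$. Expand

$$
\mathbb E\Big\|\sum_{k=1}^n\xi_k\Big\|^{2v}
=\sum_{k_1,\ldots,k_{2v}}\mathbb E\big[\langle\xi_{k_1},\xi_{k_2}\rangle\cdots\langle\xi_{k_{2v-1}},\xi_{k_{2v}}\rangle\big].
$$

Each term is at most $M$ in absolute value, by Hölder's inequality. A term in which some index occurs exactly once is zero, because the product is linear in a centered vector independent of the others. The remaining terms have at most $v$ distinct indices, so there are at most $n^vv^{2v}$ of them. Markov's inequality gives

$$
\mathrm P(\|\bar Z-\mathbb EZ\|\ge\varepsilon)\le M(v/\varepsilon)^{2v}\,n^{-v}. \tag{6}
$$

The case of first moments only is needed just for Proposition 4. There $\mathbb E\|Z\|<\infty$, and we use the law of large numbers: averages of iid integrable vectors in a separable Hilbert space converge almost surely to their expectation (Mourier 1953). ∎

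### B. Proof of Proposition 2

The vector $\mathbf b$ is feasible, with $\mathbf b^\top\hat{\mathbf F}\mathbf b=1$, $\mathbf 1^\top\mathbf b=c$, and $\hat{\mathbf s}^\top\mathbf b=0$. Substituting $\hat{\mathbf d}=\lambda\hat{\mathbf F}\mathbf b+\mu\mathbf 1-\hat{\mathbf s}$ gives

$$
\hat{\mathbf d}^\top(\mathbf b-\boldsymbol\beta)
=\frac\lambda2(\mathbf b-\boldsymbol\beta)^\top\hat{\mathbf F}(\mathbf b-\boldsymbol\beta)
+\frac\lambda2\big(1-\boldsymbol\beta^\top\hat{\mathbf F}\boldsymbol\beta\big)
+\mu\big(c-\mathbf 1^\top\boldsymbol\beta\big)
+\hat{\mathbf s}^\top\boldsymbol\beta .
$$

For feasible $\boldsymbol\beta$, all four terms are nonnegative, so $\mathbf b$ is optimal. For optimal $\boldsymbol\beta$, all four vanish. The last gives $\hat{\mathbf s}^\top\boldsymbol\beta=0$. The first gives $\hat{\mathbf F}\boldsymbol\beta=\hat{\mathbf F}\mathbf b$, because $\hat{\mathbf F}$ is positive semidefinite. ∎

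### C. Proof of Proposition 3

Since $\mathbf d_1$ is interior to $\mathcal C$, we have $\mathbf d_1-\varepsilon(\mathbf F_{11}\mathbf 1+\mathbf 1)\in\mathcal C$ for some $\varepsilon>0$. Hence

$$
\mathbf d_1=\mathbf F_{11}\boldsymbol\gamma_1+\mu\mathbf 1\quad\text{with }\boldsymbol\gamma_1>\mathbf 0,\ \mu>0 .
$$

The matrix $\mathbf F_{11}$ is invertible. Otherwise, take $\mathbf u\ne\mathbf 0$ in its kernel, with the sign chosen so that $\mathbf u^\top\mathbf 1\ge0$. Then $\mathcal C$ lies in the half-space $\{\mathbf z:\mathbf u^\top\mathbf z\ge0\}$. Proposition 1(i), applied to $(\mathbf u,\mathbf 0)$, puts $\mathbf d_1$ on the boundary of this half-space, which is impossible for an interior point of $\mathcal C$.

Keep $\mu$ fixed and consider the conditions

$$
\det\hat{\mathbf F}_{11}\ne0,\qquad
\hat{\boldsymbol\gamma}_1:=\hat{\mathbf F}_{11}^{-1}(\hat{\mathbf d}_1-\mu\mathbf 1)>\mathbf 0,\qquad
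\hat{\mathbf d}_2<\mu\mathbf 1. \tag{7}
$$

They define an open set. This set contains $(\mathbf F,\mathbf d)$, because $\mathbf d_2=\mathbf 0$ by independence. By Proposition 1(ii), conditions (7) hold with probability $1-O(n^{-v})$.

When they hold, take $\hat{\boldsymbol\gamma}=(\hat{\boldsymbol\gamma}_1,\mathbf 0)$. Then $\lambda>0$ and

$$
\hat{\mathbf s}=\big(\mathbf 0,\ \hat{\mathbf F}_{21}\hat{\boldsymbol\gamma}_1+\mu\mathbf 1-\hat{\mathbf d}_2\big).
$$

The second block is strictly positive, since $\hat{\mathbf F}_{21}$ has nonnegative entries. By Proposition 2, the vector $\mathbf b=\hat{\boldsymbol\gamma}/\lambda$, whose support is $\{1,\ldots,m\}$, solves Problem (1) at $c=\mathbf 1^\top\mathbf b$. For any solution $\boldsymbol\beta$, the equation $\hat{\mathbf s}^\top\boldsymbol\beta=0$ forces $\boldsymbol\beta_2=\mathbf 0$. Then $\hat{\mathbf F}_{11}\boldsymbol\beta_1=\hat{\mathbf F}_{11}\mathbf b_1$ forces $\boldsymbol\beta=\mathbf b$. ∎

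### D. Proof of Proposition 4

Both parts use deterministic sequences of possible sample values $(\hat{\mathbf F},\hat{\mathbf d})\to(\mathbf F,\mathbf d)$. We suppress the sequence index.

(i) By the hypothesis and Proposition 1(ii), there is such a sequence along which Problem (1), at some budget, has a solution $(\boldsymbol\beta_1,\mathbf 0)$ with $\boldsymbol\beta_1>\mathbf 0$.

Every optimum of a differentiable convex program with a strictly feasible point satisfies the Karush–Kuhn–Tucker conditions (Boyd and Vandenberghe 2004, Section 5.5.3). Here a small positive multiple of $\mathbf 1$ is strictly feasible. The multipliers of the first $m$ sign constraints vanish, so

$$
\hat{\mathbf d}_1=\hat{\mathbf F}_{11}\hat{\boldsymbol\gamma}_1+\hat\mu\mathbf 1,
$$

where $\hat\mu\ge0$ and $\hat{\boldsymbol\gamma}_1$ is a nonnegative multiple of $\boldsymbol\beta_1$. All summands on the right are nonnegative, and the diagonal entries of $\hat{\mathbf F}_{11}$ tend to 1. Hence $(\hat{\boldsymbol\gamma}_1,\hat\mu)$ is bounded. Passing to a convergent subsequence gives $\mathbf d_1\in\mathcal C$.

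(ii) Put $\boldsymbol\gamma=(\boldsymbol\gamma_1,d_*-\mu,\mathbf 0)$ and $\mathbf s=\mathbf F\boldsymbol\gamma+\mu\mathbf 1-\mathbf d$. The first $m+1$ entries of $\mathbf s$ vanish. Its last block is

$$
(\mathbf F_{12}^\top\boldsymbol\gamma_1+d_*\mathbf f_2-\mathbf d_2)+\mu(\mathbf 1-\mathbf f_2)>\mathbf 0,
$$

because a positive semidefinite matrix with unit diagonal has no entry above 1. In particular, $\mathbf s\ge\mathbf 0$ and $\mathbf s^\top\boldsymbol\gamma=0$.

By Proposition 1(ii), it suffices to prove the conclusion for all sample values in some neighborhood of $(\mathbf F,\mathbf d)$. Suppose instead that it fails along a sequence tending to $(\mathbf F,\mathbf d)$.

The entries of $\hat{\mathbf F}$ are nonnegative and its diagonal entries tend to 1. So eventually $\mathbf g^\top\hat{\mathbf F}\mathbf g\ge\|\mathbf g\|^2/2$ for all $\mathbf g\ge\mathbf 0$, and

$$
\tfrac12\mathbf g^\top\hat{\mathbf F}\mathbf g+(\mu\mathbf 1-\hat{\mathbf d})^\top\mathbf g
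$$

has a minimizer $\hat{\boldsymbol\gamma}$ over $\mathbf g\ge\mathbf 0$. Its first-order conditions are exactly (2). They give $\|\hat{\boldsymbol\gamma}\|^2/2\le\hat{\boldsymbol\gamma}^\top\hat{\mathbf F}\hat{\boldsymbol\gamma}\le\hat{\mathbf d}^\top\hat{\boldsymbol\gamma}$, so $\hat{\boldsymbol\gamma}$ is bounded. Therefore $\hat{\mathbf s}-\mathbf s=\mathbf F(\hat{\boldsymbol\gamma}-\boldsymbol\gamma)+o(1)$, and

$$
0\le(\hat{\boldsymbol\gamma}-\boldsymbol\gamma)^\top\mathbf F(\hat{\boldsymbol\gamma}-\boldsymbol\gamma)
=-\hat{\boldsymbol\gamma}^\top\mathbf s-\boldsymbol\gamma^\top\hat{\mathbf s}+o(1)\le o(1).
$$

It follows that $\mathbf F(\hat{\boldsymbol\gamma}-\boldsymbol\gamma)\to\mathbf 0$. Thus $\hat{\mathbf s}\to\mathbf s$ and $[\hat{\mathbf F}\hat{\boldsymbol\gamma}]_{m+1}\to d_*-\mu>0$. In particular, $\lambda>0$ eventually, and Proposition 2 applies.

At the budget it provides, choose a solution $\boldsymbol\beta$ that violates the conclusion. Since $\hat{\mathbf s}^\top\boldsymbol\beta=0$, eventually $\beta_{m+2}=\cdots=\beta_p=0$. The vector $\lambda\boldsymbol\beta$ is bounded, because it is nonnegative and its entries sum to at most $\mathbf 1^\top\hat{\boldsymbol\gamma}$. As $\hat{\mathbf f}_1\to\mathbf 0$ and $\hat f_*\to1$, row $m+1$ of $\hat{\mathbf F}(\lambda\boldsymbol\beta)=\hat{\mathbf F}\hat{\boldsymbol\gamma}$ yields $\lambda\beta_{m+1}\to d_*-\mu>0$. So $\boldsymbol\beta$ eventually satisfies the conclusion, a contradiction. ∎
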